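# Low-Rank Splitting and Potential Reduction Method for Box-Constrained Quadratic Programming with $k$ Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method is given for computing an $\epsilon$-KKT solution of a quadratic programming problem with box constraints in $n$ variables, the error being relative to the range of the objective. For an arbitrary symmetric Hessian, the method needs $O(n/\epsilon)$ iterations of $O(n^2)$ operations each. If the Hessian has $k\ge2$ negative eigenvalues, the number of iterations is also bounded by $O(nk\,\epsilon^{-(k-1)/(k+1)}\log\frac3\epsilon)$, with an absolute constant. Thus the exponent of $1/\epsilon$ is smaller than one for every fixed $k$. The preprocessing costs $O(n^3(\log^3n+\log\frac1\epsilon))$ operations. All bounds are in exact real arithmetic.

*Key words:* Quadratic programming, KKT point, Regular splitting, Potential reduction, Negative eigenvalues, Complexity analysis.

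## 1. Introduction

We study the quadratic programming problem with box constraints

$$QPB:\qquad \min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{s.t. }x\in\Omega=[0,1]^n,$$

where $H$ is a symmetric matrix with $k$ negative eigenvalues, counted with multiplicity. We write $e$ for the vector of ones, $s=e-x$ for the slack vector, $\Omega^0$ for the interior of $\Omega$, and $x^0=e/2$ for its center. The task is to find a feasible point whose complementarity gap is at most $\epsilon\Delta$, where $0<\epsilon<1$ and $\Delta=\max_\Omega q-\min_\Omega q$. Problems of this form occur, for example, as subproblems in nonlinear programming, where $H$ is often indefinite.

For $k=0$ the problem is solved in polynomial time by interior point methods [6,13]. For $k=1$, Kontogiannis, Pagourtzis and Panageas [10] recently showed that an exact local minimizer can be found in polynomial time. In general, computing a KKT point is CLS-complete [5], already for $k=2$ [10]. A running time polynomial in $n$ and $\log\frac1\epsilon$ is therefore not expected for $k\ge2$, and the question is which power of $1/\epsilon$ can be achieved.

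Ye [20] gave a potential reduction algorithm whose dependence on the accuracy is $O(\frac1\epsilon\log\frac1\epsilon\log\log\frac1\epsilon)$. Haeser, Liu and Ye [7] obtained the dependence $O(1/\epsilon)$ for quadratic objectives, with a trust region subproblem in each iteration. Wei [19] combined potential reduction with a regular splitting of $H$. The bounds stated there, for reaching either an $\epsilon$-minimum solution or an $\epsilon$-KKT solution, are $O(\frac{n^2}\epsilon\log\frac1\epsilon+n\log n)$ iterations and

$$O\big(n^2(n+\log n+\log\tfrac1\epsilon)(\tfrac n\epsilon\log\tfrac1\epsilon+\log n)\big)$$

operations. For fixed $k$, Vavasis [17] approximates a global minimizer with the dependence $\epsilon^{-k/2}$; see also [4]. None of these bounds grows more slowly than $1/\epsilon$ when $k\ge2$.

In this paper we improve the dependence on both $n$ and $\epsilon$. Let $L=\log\frac3\epsilon$ and

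$$T_0=L,\qquad T_1=L^2,\qquad T_k=\min\Big\{\frac1\epsilon,\ kL\,\epsilon^{-\frac{k-1}{k+1}}\Big\}\quad(k\ge2).\tag{1.1}$$

We show that an $\epsilon$-KKT solution is always found in $O(nT_k)$ iterations (Theorem 3.5) and $O(n^3(T_k+\log^3n))$ operations (Theorem 4.4). The leading terms compare as follows.

| | iterations | operations |
|---|---|---|
| [19], any $H$ | $n^2\epsilon^{-1}L$ | $n^4\epsilon^{-1}L$ |
| this paper, any $H$ | $n\epsilon^{-1}$ | $n^3\epsilon^{-1}$ |
| this paper, $k=3$ | $n\epsilon^{-1/2}L$ | $n^3\epsilon^{-1/2}L$ |
| this paper, $k=2$ | $n\epsilon^{-1/3}L$ | $n^3\epsilon^{-1/3}L$ |

With fast matrix multiplication, $O(n^{2.53}/\epsilon)$ operations suffice for any $H$. To our knowledge, no bound polynomial in $n$ with an exponent of $1/\epsilon$ below one had been given for a fixed $k\geq2$. The cases $k\le1$ are included only for completeness.

The method has two parts. The first replaces the logarithmic barrier by a quadratic model with stored reference values. Each iteration changes one reference value and reduces the potential by a fixed amount, even when the model is indefinite. Partial updating goes back to Karmarkar [9], and the charging of updates to the decrease of a potential appears for linear programming in [1].

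The second part confines the descent path to a shrinking cell in a space of dimension at most $k$. Parametrizing the concave part of $q$ is the approach of [17] and, for $k=1$, of [10]. Sampling before descent is due to Vavasis [18], and trapping by cuts was developed in [3,8]. Cuts are combined with descent phases in [15,21], for smooth functions of a fixed number of variables. We carry out this scheme with a descent that moves in the $n$-dimensional box and gains order $\epsilon\Delta$ in $O(n)$ iterations. With the gain of order $\epsilon^2$ guaranteed by a gradient step, the same balance would give twice our exponent.

We count exact operations on real numbers, including comparisons, square roots and logarithms. All constants in $O(\cdot)$ are absolute. We do not analyze bit complexity, and we do not claim that the exponent in (1.1) is optimal.

## 2. Low-rank splitting and potential reduction algorithm

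We begin with the definitions and three propositions. The cases $n=1$ and $H=0$ can be solved directly, so we assume $n\ge2$ and $H\ne0$. Then $\Delta>0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Definition 1.** A point $x\in\Omega$ is an *$\epsilon$-KKT solution* if there are $y,z\ge0$ with

$$Hx+c+y-z=0,\qquad x^Tz+s^Ty\le\epsilon\Delta .$$

This is the notion of [19,20]. Each multiplier is paired with its own constraint, as in the proof of [19, Lemma 3.3].

**Definition 2.** A pair $(H_1,H_2)$ is a *regular splitting* of $H_1+H_2$ if $H_1-H_2$ is positive definite.

For a quadratic function $f$ and $x\in\Omega$, let

$$G_f(x)=\max_{\xi\in\Omega}\nabla f(x)^T(x-\xi).$$

**Proposition 1.** $G_f(x)=\min\{x^Tz+s^Ty:\ \nabla f(x)+y-z=0,\ y,z\ge0\}$. In particular, $x$ is an $\epsilon$-KKT solution if and only if $G_q(x)\le\epsilon\Delta$.

*Proof.* Both sides separate by coordinates. Each equals $x^Tg^++s^Tg^-$, where $g^+$ and $g^-$ are the positive and negative parts of $g=\nabla f(x)$. ∎

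**Proposition 2.** Let $\psi(r)=(r-1)(r-2)$ and $\chi(r)=\psi(r)+\log r$. Then $\chi\ge0$ on $[\frac12,\frac43]$, and

$$\chi(1)=0,\qquad\chi(\tfrac9{10})<0.005,\qquad\chi(\tfrac12)>0.056,\qquad\chi(\tfrac43)>0.056 .$$

*Proof.* Since $\chi'(r)=(2r-1)(r-1)/r$, the minimum on the interval is at $r=1$. The other three values are $0.0046\ldots$, $0.0568\ldots$ and $0.0654\ldots$. ∎

The next proposition supplies the splitting. It is proved in Section 4.

**Proposition 3.** Let $\delta=\epsilon/512$. One can compute a quadratic function $\bar q$ and a matrix $B\in\mathbb R^{\kappa\times n}$, $0\le\kappa\le k$, such that

(a) $H_1=\nabla^2\bar q+B^TB$ is positive definite;

(b) $\beta(x):=B(x-x^0)$ satisfies $\|\beta(x)\|\le1$ on $\Omega$;

(c) $\bar q(x)\ge\bar q(x^0)-1$ on $\Omega$;

(d) every $x\in\Omega$ with $G_{\bar q}(x)\le\frac94\delta$ is an $\epsilon$-KKT solution of the QPB problem.

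Thus $H_1$ and $H_2=-B^TB$ form a regular splitting of $\nabla^2\bar q$ in which $H_2$ has rank at most $k$.

We now define the potential. Put $u=(x,s)\in\mathbb R^{2n}$. For a quadratic function $f$, a number $\mu>0$ and $x\in\Omega^0$, let

$$b(x)=-\sum_{j=1}^{2n}\log(2u_j),\qquad P_{f,\mu}(x)=f(x)+\mu b(x).$$

Since $4x_is_i\le1$, we have $b(x)\ge0=b(x^0)$. Given reference values $\sigma_1,\dots,\sigma_{2n}>0$, put $r_j=u_j/\sigma_j$ and

$$F(x,\sigma)=f(x)+\mu\sum_{j=1}^{2n}\big(\psi(r_j)-\log(2\sigma_j)\big).$$

The pair $(x,\sigma)$ is called *admissible* if every $r_j$ lies in $[\frac12,\frac43]$. In that case $x\in\Omega^0$, and

$$F(x,\sigma)=P_{f,\mu}(x)+\mu\sum_{j=1}^{2n}\chi(r_j)\ \ge\ P_{f,\mu}(x).\tag{2.1}$$

For fixed $\sigma$, the function $F$ is quadratic in $x$. Its gradient is

$$g=\nabla f(x)+y-z,\qquad z_i=\frac{\mu(3-2r_i)}{\sigma_i},\quad y_i=\frac{\mu(3-2r_{n+i})}{\sigma_{n+i}},\tag{2.2}$$

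and its Hessian is

$$M=\nabla^2f+2\mu\,\mathrm{diag}(\sigma_i^{-2}+\sigma_{n+i}^{-2}).\tag{2.3}$$

Suppose that $M$ is nonsingular. To *reset* the index $j$ means to set $\sigma_j:=u_j$, unless this makes $M$ singular, in which case we set $\sigma_j:=\frac{10}9u_j$. The determinant of $M$ is an affine function of $\sigma_j^{-2}$ and is not identically zero. Hence $M$ remains nonsingular after a reset, and $r_j\in\{1,\frac9{10}\}$.

**Algorithm A** (potential reduction). The data are a quadratic function $f$, a number $\mu>0$, a point $x\in\Omega^0$ and an iteration limit $N\le\infty$. Choose all $\sigma_j$ so small that $M$ is strictly diagonally dominant with positive diagonal, and reset $j=1,\dots,2n$ in turn. Then carry out the following steps.

(i) Compute $d=-M^{-1}g$. If $(x+d,\sigma)$ is admissible, stop and return $x+d$, which is called a *final point*.

(ii) If $g^Td\le0$, let $\tau$ be the largest number for which $(x+\tau d,\sigma)$ is admissible. Otherwise let $\tau$ be the smallest such number. Set $x:=x+\tau d$.

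(iii) Reset one index $j$ with $r_j\in\{\frac12,\frac43\}$. If $N$ iterations have been completed, return $x$. Otherwise go to (i).

For fixed $\sigma$, the admissible points form a compact box containing $x$, and $d\ne0$ in step (ii). So the number $\tau$ and the index $j$ exist.

Convex subproblems are solved by repeated calls of Algorithm A.

**Algorithm B** (convex subproblem). The data are a convex quadratic function $f$, a number $\mu>0$ and a number $W\ge n\mu$ with $f(x^0)-\min_\Omega f\le W$.

(i) Let $J\ge0$ be the least integer with $2^Jn\mu\ge W$, and set $x:=x^0$.

(ii) For $\mu'=2^J\mu,2^{J-1}\mu,\dots,\mu$, replace $x$ by the output of Algorithm A with data $(f,\mu',x,\infty)$. Return the last $x$.

For the main algorithm, suppose that $\kappa\ge1$. Put $\mu=\delta/n$, $P=P_{\bar q,\mu}$ and

$$f_t(x)=\bar q(x)+\tfrac12\|\beta(x)-t\|^2,\qquad t\in\mathbb R^\kappa .$$

The Hessian of $f_t$ is $H_1$, so $f_t$ is convex. By Proposition 3(c), Algorithm B applies to $f_t$ with $W=1+\frac92\kappa$ whenever $t\in[-3,3]^\kappa$. A *cell* is a product of $\kappa$ closed bounded intervals of positive length.

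**Algorithm C** (cutting and descent). Set $C:=[-3,3]^\kappa$ and $x:=x^0$. One execution of the following steps is called a *stage*.

(i) Let $w$ be the length of a longest side of $C$.

- If $w^2>\delta$, let $\Sigma$ be the intersection of $C$ with the hyperplane that bisects this side orthogonally, and let $m=\lfloor(w^2/\delta)^{1/(\kappa+1)}\rfloor$.
- If $w^2\le\delta$, let $\Sigma=C$ and $m=1$.

Divide every side of $\Sigma$ into $m$ equal parts, and let $\mathcal T$ be the set of centers of the resulting boxes. If $\Sigma$ is a point, then $\mathcal T=\Sigma$.

(ii) For each $t\in\mathcal T$, let $x_t$ be the output of Algorithm B for $(f_t,\mu,W)$, and put $a_t=P(x_t)+\frac12\|\beta(x_t)-t\|^2$. If $\min_ta_t<P(x)$, replace $x$ by a point $x_t$ with the least $a_t$.

(iii) Run Algorithm A with data $(\bar q,\mu,x,N)$, where

$$N=\Big\lceil80n+\frac{5n\kappa w^2}{2m^2\delta}\Big\rceil .$$

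If it returns a final point, stop and output that point. Otherwise replace $x$ by the returned point.

(iv) Cut $C$ along $\Sigma$, replace $C$ by a closed half that contains $\beta(x)$, and go to (i).

Lemma 3.4 will show that step (iv) is well defined whenever it is reached.

The **complete method** first computes $\bar q$ and $B$ and puts $\mu=\delta/n$. It then proceeds as follows, without needing to know $k$.

- If $\kappa=0$, it runs Algorithm B with data $(\bar q,\mu,1)$.
- If $\kappa\ge2$ and $T_\kappa=1/\epsilon$, it runs Algorithm A with data $(\bar q,\mu,x^0,\infty)$.
- In all other cases it runs Algorithm C.

## 3. Complexity analysis of the algorithm

We count the iterations of Algorithm A over all its calls, including those made inside Algorithm B. Every call is charged $2n$ additional iterations for its initial resets. The first two lemmas hold for any $\mu>0$.

**Lemma 3.1.** Let Algorithm A start from $\bar x$, with an arbitrary quadratic function $f$.

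(a) Every point $\xi$ of the polygonal path traced by the steps (ii) satisfies $P_{f,\mu}(\xi)\le P_{f,\mu}(\bar x)+\frac{n\mu}{100}$.

(b) After $N$ completed iterations, the current point satisfies

$$P_{f,\mu}(x)\le P_{f,\mu}(\bar x)+\frac{n\mu}{100}-\frac{N\mu}{20}.$$

(c) A final point $x$ lies in $\Omega^0$, and there are $y,z>0$ with $\nabla f(x)+y-z=0$ such that all products $x_iz_i$ and $s_iy_i$ lie in $[\frac49\mu,\frac98\mu]$. In particular, $G_f(x)\le\frac94n\mu$.

*Proof.* After the initial resets, every $r_j$ is $1$ or $\frac9{10}$. So $F\le P_{f,\mu}(\bar x)+n\mu/100$ by (2.1) and Proposition 2. Since $Md=-g$, we have

$$F(x+\lambda d,\sigma)-F(x,\sigma)=\big(\lambda-\tfrac12\lambda^2\big)g^Td\qquad(\lambda\in\mathbb R).\tag{3.1}$$

If $g^Td\le0$ in step (ii), then $0\le\tau<1$, because $(x+d,\sigma)$ is not admissible. Hence (3.1) is nonpositive for $0\le\lambda\le\tau$. If $g^Td>0$, then $\tau\le0$, and (3.1) is nonpositive for $\tau\le\lambda\le0$. In both cases $F$ stays at or below its value at the start of the segment.

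Step (iii) changes only one term $\chi(r_j)$ in (2.1), from more than $0.056$ to less than $0.005$. It therefore reduces $F$ by at least $\mu/20$. All pairs along the path are admissible, so (2.1) gives (a) and (b).

At a final point the gradient (2.2) vanishes. The products in (c) equal $\mu r_j(3-2r_j)$, and $\frac49\le r(3-2r)\le\frac98$ on $[\frac12,\frac43]$. The bound on $G_f$ follows from Proposition 1. ∎

**Lemma 3.2.** Algorithm B takes $O(n\log\frac{2W}{n\mu})$ iterations. Its output satisfies

$$G_f(x)\le\tfrac94n\mu,\qquad P_{f,\mu}(x)\le\min_{\Omega^0}P_{f,\mu}+\tfrac94n\mu .$$

*Proof.* Let $x^*$ be a final point for a parameter $\mu'$, and let $\omega_1,\dots,\omega_{2n}$ be the products in Lemma 3.1(c). For $x\in\Omega^0$, put $\rho_j=u_j/u_j^*$. By convexity,

$$f(x)-f(x^*)\ge z^T(x-x^*)+y^T(s-s^*)=\sum_j\omega_j(\rho_j-1).$$

For all $\rho>0$ we have $\log\rho\le\frac49\rho$. If $0<\mu''\le\mu'$, it follows that $\mu''\log\rho_j\le\omega_j\rho_j$, and hence

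$$P_{f,\mu''}(x)-P_{f,\mu''}(x^*)\ge\sum_j\big(\omega_j\rho_j-\mu''\log\rho_j-\omega_j\big)\ge-\tfrac94n\mu'.\tag{3.2}$$

Consider a call of Algorithm A with parameter $\mu'$. In the first call, the starting value of $P_{f,\mu'}$ exceeds its minimum by at most $W\le n\mu'$. In every later call the excess is at most $\frac92n\mu'$, by (3.2) applied to the preceding final point. By Lemma 3.1(b), each call completes at most $91n$ iterations before it returns a final point.

There are $J+1$ calls. The two estimates for the output are Lemma 3.1(c) and (3.2) with $\mu'=\mu''=\mu$. ∎

We turn to Algorithm C, where $n\mu=\delta$. Define

$$\varphi(t)=\min_{x\in\Omega^0}\Big\{P(x)+\tfrac12\|\beta(x)-t\|^2\Big\}.$$

The minimum is attained because $b$ tends to infinity at the boundary of $\Omega$. The definition and Lemma 3.2 give

$$\varphi(\beta(x))\le P(x)\quad(x\in\Omega^0),\qquad a_t\le\varphi(t)+\tfrac94\delta\quad(t\in\mathcal T).\tag{3.3}$$

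We say that a cell $C$ *traps* a point $x\in\Omega^0$ if

$$\beta(x)\in C\qquad\text{and}\qquad P(x)+\delta<\varphi(t)\quad\text{for all }t\in\partial C.$$

**Lemma 3.3.** Suppose that $C$ traps $x$ at the start of a stage, and let $\bar x$ be the current point after step (ii). Then $C$ traps $\bar x$, and

$$\varphi(t')\ge P(\bar x)-\frac94\delta-\frac{\kappa w^2}{8m^2}\qquad\text{for all }t'\in\Sigma.\tag{3.4}$$

*Proof.* By construction, $P(\bar x)\le P(x)$ and $P(\bar x)\le a_t$ for all $t\in\mathcal T$.

Suppose that $x$ was replaced by $x_t$. Every point $t'$ of the segment from $t$ to $\beta(x_t)$ satisfies

$$\varphi(t')\le P(x_t)+\tfrac12\|\beta(x_t)-t'\|^2\le a_t<P(x).$$

So this segment does not meet $\partial C$. It starts in $C$, hence $\beta(x_t)\in C$. Thus $C$ traps $\bar x$, whether or not $x$ was replaced.

Now take any $t'\in\Sigma$. Let $\xi$ attain the minimum that defines $\varphi(t')$, and let $t''$ be the point of $\Sigma$ nearest to $\beta(\xi)$. Then

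$$\varphi(t')\ge P(\xi)+\tfrac12\|\beta(\xi)-t''\|^2\ge\varphi(t'').\tag{3.5}$$

If $t''\in\partial C$, then $\varphi(t'')>P(\bar x)$, and (3.4) holds.

Otherwise $t''$ lies in the relative interior of $\Sigma$. Then $\beta(\xi)-t''$ is orthogonal to $t-t''$ for every $t\in\Sigma$. Choose $t\in\mathcal T$ with $\|t-t''\|^2\le\kappa w^2/(4m^2)$. By (3.3) and (3.5),

$$P(\bar x)-\tfrac94\delta\le\varphi(t)\le P(\xi)+\tfrac12\|\beta(\xi)-t''\|^2+\tfrac12\|t-t''\|^2\le\varphi(t')+\frac{\kappa w^2}{8m^2}.$$

This proves (3.4). ∎

**Lemma 3.4.** At the start of every stage of Algorithm C, the cell $C$ traps $x$. The algorithm stops at the latest in the first stage with $w^2\le\delta$.

*Proof.* Let $t$ be on the boundary of $[-3,3]^\kappa$. By Proposition 3(b), $\|\beta(x)-t\|\ge2$ on $\Omega$. By Proposition 3(c),

$$\varphi(t)\ge\bar q(x^0)-1+2=P(x^0)+1.$$

So the first cell traps $x^0$.

Suppose that $C$ traps $x$ at the start of a stage. Let $\bar x$ be as in Lemma 3.3, and suppose that step (iii) returns a point $x^+$ that is not final. By (3.3) and Lemma 3.1(a), every point $\xi$ of the path from $\bar x$ to $x^+$ satisfies

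$$\varphi(\beta(\xi))\le P(\xi)\le P(\bar x)+\delta/100 .$$

Since $C$ traps $\bar x$, the image of this path under $\beta$ starts in $C$ and does not meet $\partial C$. Hence $\beta(x^+)\in C$.

The choice of $N$ gives $N\mu/20\ge4\delta+\kappa w^2/(8m^2)$. By Lemma 3.1(b),

$$P(x^+)+\delta\le P(\bar x)-2.99\,\delta-\frac{\kappa w^2}{8m^2}.$$

Together with Lemma 3.3, this yields

$$P(x^+)+\delta<\varphi(t)\qquad\text{for all }t\in\Sigma\cup\partial C.\tag{3.6}$$

If $w^2>\delta$, the boundary of either half of $C$ is contained in $\Sigma\cup\partial C$. So the half chosen in step (iv) traps $x^+$.

If $w^2\le\delta$, then $\Sigma=C$, and (3.6) with $t=\beta(x^+)$ contradicts (3.3). In such a stage, step (iii) must return a final point. ∎

**Theorem 3.5.** Let $H$ be symmetric with $k$ negative eigenvalues, let $0<\epsilon<1$, and let $T_k$ be given by (1.1). The complete method returns an $\epsilon$-KKT solution of the QPB problem after $O(nT_k)$ iterations. In particular, the number of iterations is $O(n/\epsilon)$ for every $H$, and it is

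$$O\Big(nk\,\epsilon^{-\frac{k-1}{k+1}}\log\frac3\epsilon\Big)\qquad\text{for }k\ge2 .$$

*Proof.* In each of the three cases, the output is a final point for $\bar q$ and $\mu=\delta/n$. It is an $\epsilon$-KKT solution by Lemma 3.1(c) and Proposition 3(d).

We have $T_0\le T_1=O(T_2)$ and $T_2\le T_3\le\cdots\le1/\epsilon$. Since $\kappa\le k$, it suffices to prove the bound $O(nT_\kappa)$.

If $\kappa=0$, this is Lemma 3.2. If Algorithm A is run alone, then $P\ge P(x^0)-1$ by Proposition 3(c). Lemma 3.1(b) then bounds the number of completed iterations by $20n/\delta+n/5=O(n/\epsilon)$.

Suppose that Algorithm C is run, and put $\alpha=\frac{\kappa-1}{\kappa+1}$. We first check that $\kappa\le8L$. This is clear if $\kappa\le L$, which includes $\kappa=1$. If $\kappa>L$, then $T_\kappa<1/\epsilon$ gives

$$\kappa\le\kappa L<\epsilon^{-2/(\kappa+1)}\le\exp(2)<8.$$

Consequently, by Lemma 3.2, each call of Algorithm B takes $O(nL)$ iterations.

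Consider a stage with $Z:=w^2/\delta>1$. Then $\frac12Z^{1/(\kappa+1)}\le m\le Z^{1/(\kappa+1)}$, so

$$|\mathcal T|=m^{\kappa-1}\le Z^\alpha,\qquad Z/m^2\le4Z^\alpha .$$

Step (ii) takes $O(nLZ^\alpha)$ iterations, and step (iii) takes $O(n\kappa Z^\alpha)=O(nLZ^\alpha)$. By Lemma 3.4 there is at most one stage with $Z\le1$, and it takes $O(nL)$ iterations.

The length $w$ runs through the values $6\cdot2^{-j}$, $j=0,1,\dots$, and each value occurs in at most $\kappa$ stages. If $\kappa=1$, there are $O(L)$ stages and $\alpha=0$, so the total is $O(nL^2)$. If $\kappa\ge2$, then $\frac13\le\alpha<1$, and the total is

$$O\Big(n\kappa L\sum_{j\ge0}\big(36\cdot4^{-j}/\delta\big)^\alpha\Big)=O(n\kappa L\epsilon^{-\alpha})=O(nT_\kappa).\qquad∎$$

## 4. Computing the splitting and the search directions

It remains to prove Proposition 3 and to count operations. We use two classical inequalities.

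*Grothendieck's inequality* (with the constant of [11]). If $|\xi^TH\zeta|\le K$ for all $\xi,\zeta\in[-1,1]^n$, then any vectors $v_i,v_j'$ of a Euclidean space satisfy

$$\sum_{i,j}H_{ij}\langle v_i,v_j'\rangle\le1.783\,K\max_i\|v_i\|\max_j\|v_j'\|.\tag{4.1}$$

*A trace inequality* (see [2, Section IX.3]). If $X,Y$ are real symmetric matrices and $p\ge2$ is a power of two, then

$$\mathrm{tr}\big((XY)^p\big)\le\mathrm{tr}(X^pY^p).\tag{4.2}$$

The existence of the matrix $D$ in the next lemma is the well-known Grothendieck factorization, and an algorithm for it is given in [16]. We include a short construction in order to bound its cost.

**Lemma 4.1.** A positive diagonal matrix $D$ with

$$-D\preceq H\preceq D,\qquad\mathrm{tr}\,D\le240\Delta$$

can be computed with $O(\log^3n)$ products of $n\times n$ matrices and $O(n^2\log^2n)$ further operations.

*Proof.* For $v\in[-1,1]^n$,

$$\tfrac18v^THv=\tfrac12\big(q(x^0+\tfrac v2)+q(x^0-\tfrac v2)\big)-q(x^0).$$

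So the numbers $v^THv$ lie in an interval of length $8\Delta$. For $\xi,\zeta\in[-1,1]^n$ and $v_\pm=(\xi\pm\zeta)/2$, we have $\xi^TH\zeta=v_+^THv_+-v_-^THv_-$. Hence (4.1) holds with $K=8\Delta$, and $1.783K\le15\Delta$.

Let $p$ be the least power of two with $p\ge\max\{2,\log_2n\}$. For positive weights $h_1,\dots,h_n$, put

$$A_{ij}=\frac{H_{ij}}{\sqrt{h_ih_j}},\qquad\bar h=\sum_ih_i,\qquad\pi_i=\frac{(A^p)_{ii}}{\mathrm{tr}A^p},$$

$$S=\{i:\pi_i>4h_i/\bar h\},\qquad\pi_S=\sum_{i\in S}\pi_i .$$

The $\pi_i$ are nonnegative and sum to one. Start with $h=e$. As long as $\pi_S>\frac1{64}$, multiply $h_i$ by $1+\frac1p$ for all $i\in S$ and recompute these quantities. One round needs $\log_2p$ matrix squarings.

*Number of rounds.* A round replaces $A$ by $EAE$, where $E$ is diagonal, $E_{ii}^{2p}=(1+\frac1p)^{-p}\le\frac12$ for $i\in S$, and $E_{ii}=1$ otherwise. By (4.2),

$$\mathrm{tr}\big((EAE)^p\big)=\mathrm{tr}\big((E^2A)^p\big)\le\mathrm{tr}(E^{2p}A^p)\le(1-\pi_S/2)\,\mathrm{tr}A^p .$$

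The sum $\bar h$ is multiplied by at most $1+\pi_S/(4p)$. Therefore $\bar h^p\,\mathrm{tr}A^p$ is multiplied by at most $\exp(-\pi_S/4)\le\exp(-1/256)$.

This quantity is at most $n^{p+1}\|H\|^p$ initially. It is always at least $\|H\|^p$, because $\|H\|\le\bar h\|A\|$. So there are at most $256(p+1)\log n=O(\log^2n)$ rounds.

*The last weights.* Let $\nu=(\mathrm{tr}A^p)^{1/p}\ge\|A\|$. Put $U=(A/\nu)^{p/2}$ and $U'=U\,\mathrm{sign}(A)$, with the convention $\mathrm{sign}(0)=1$. These matrices are used only in the analysis. Both have Frobenius norm one, and their $i$-th rows $U_i,U_i'$ have squared norm $\pi_i$. If $\lambda_i$ are the eigenvalues of $A$, the power mean inequality gives

$$\mathrm{tr}(U^TAU')=\nu^{-p}\sum_i|\lambda_i|^{p+1}\ge n^{-1/p}\nu\ge\nu/2 .$$

Replace the rows with index in $S$ by zero in both $U$ and $U'$. Each matrix changes by $\sqrt{\pi_S}\le\frac18$ in Frobenius norm, so the trace changes by at most $\|A\|/4\le\nu/4$. By (4.1) and the definition of $S$,

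$$\frac\nu4\le\sum_{i,j\notin S}H_{ij}\Big\langle\frac{U_i}{\sqrt{h_i}},\frac{U_j'}{\sqrt{h_j}}\Big\rangle\le15\Delta\cdot\frac4{\bar h}.$$

Thus $D=\nu\,\mathrm{diag}(h)$ has trace $\nu\bar h\le240\Delta$. Also $\|D^{-1/2}HD^{-1/2}\|=\|A\|/\nu\le1$. ∎

**Lemma 4.2.** Given the matrix $D$ of Lemma 4.1, a function $\bar q$ and a matrix $B$ with the properties in Proposition 3 can be computed in $O(n^3\log\frac n\epsilon)$ operations. A quadratic function $\bar q$ with the properties (c) and (d) alone can be computed in $O(n^2)$ operations.

*Proof.* Let $\Gamma=\|\nabla q(x^0)\|_1+\frac14\mathrm{tr}\,D$. In the expansion of $q$ at $x^0$, the linear term has range $\|\nabla q(x^0)\|_1$ on $\Omega$. The quadratic term is bounded in absolute value by $\frac18\mathrm{tr}\,D$. So $\Delta\le\Gamma$.

Comparing $q$ at the two points $x^0\pm\frac12\mathrm{sign}(\nabla q(x^0))$ gives $\|\nabla q(x^0)\|_1\le\Delta$. So $\Gamma\le61\Delta$. Divide $q$ and $D$ by $\Gamma$. This does not change $k$ or the set of $\epsilon$-KKT solutions, and now

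$$\tfrac1{61}\le\Delta\le1,\qquad\mathrm{tr}\,D\le4 .$$

The scaled function $q$ itself satisfies (c) and (d), which proves the last assertion.

Now let $A=D^{-1/2}HD^{-1/2}$, so that $\|A\|\le1$. By Jacobi rotations we compute an orthogonal matrix $V$ with

$$V^TAV=\Lambda+E,\qquad\|E\|_F\le\delta,$$

where $\Lambda$ is the diagonal part and $E$ is the off-diagonal part. In each rotation, choose a row of $E$ of largest norm and annihilate its entry of largest absolute value. This reduces $\|E\|_F^2$ by twice the square of that entry, hence by at least $2\|E\|_F^2/n^2$. A rotation changes only two row norms of $E$, so it costs $O(n)$ operations, including the choice of the entry. Initially $\|E\|_F^2\le n$, so $O(n^2\log\frac n\delta)$ rotations suffice.

Let $v_i$ be the columns of $V$, let $I=\{i:\Lambda_{ii}<-\delta\}$, and let $\kappa=|I|$. The matrix $A$ is negative definite on the span of the $v_i$ with $i\in I$. By Sylvester's law of inertia, $\kappa\le k$. Let $B$ have the rows $|\Lambda_{ii}|^{1/2}v_i^TD^{1/2}$, $i\in I$, and put

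$$\bar q(x)=q(x)+\tfrac32\delta\,(x-x^0)^TD(x-x^0).$$

We check the four properties.

(a) The matrix $V^TD^{-1/2}(H+B^TB)D^{-1/2}V$ is the sum of $E$ and a diagonal matrix with entries at least $-\delta$. Hence $H+B^TB\succeq-2\delta D$, and $H_1=H+3\delta D+B^TB\succeq\delta D$.

(b) Since $|\Lambda_{ii}|\le1$, we have $B^TB\preceq D$. So $\|\beta(x)\|^2\le\frac14\mathrm{tr}\,D\le1$ on $\Omega$.

(c) On $\Omega$ we have $\bar q(x)\ge q(x)\ge q(x^0)-1=\bar q(x^0)-1$.

(d) For $x,\xi\in\Omega$,

$$|(\nabla\bar q(x)-\nabla q(x))^T(x-\xi)|=3\delta\,|(x-x^0)^TD(x-\xi)|\le\tfrac32\delta\,\mathrm{tr}\,D\le6\delta .$$

So $G_{\bar q}(x)\le\frac94\delta$ implies $G_q(x)\le\frac{33}4\delta\le\frac\epsilon{61}\le\epsilon\Delta$. ∎

This proves Proposition 3. We finally bound the cost of an iteration.

Call $\theta\in(0,1]$ *attainable* if an $n\times\lceil n^\theta\rceil$ matrix can be multiplied by a $\lceil n^\theta\rceil\times n$ matrix in $O(n^{1+2\theta})$ operations. Ordinary multiplication attains $\theta=1$, and every $\theta\in(0.529,1]$ is attainable by [12]. For attainable $\theta$, splitting into blocks gives a product of $n\times n$ matrices in $O(n^{2+\theta})$ operations. Recursive block elimination inverts a positive definite matrix within the same bound. The delayed updating in the next proof is a standard device of dynamic matrix inversion; see [14].

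**Lemma 4.3.** If $\theta$ is attainable, a call of Algorithm A costs $O(n^{1+\theta})$ operations per iteration on average, the $2n$ initial resets being counted as iterations.

*Proof.* The first matrix $M$ is positive definite. So $M^{-1}$, $g$ and $d$ are obtained in $O(n^{2+\theta})$ operations, which we charge to the initial resets.

Given $g$ and $d$, the test in step (i) and the whole of step (ii) cost $O(n)$ operations. The move in step (ii) multiplies both $g$ and $d$ by $1-\tau$.

Let $e_i$ be the $i$-th unit vector. A reset of the index $i$ or $n+i$ adds $\gamma e_ie_i^T$ to $M$ and $\gamma'e_i$ to $g$, where the numbers $\gamma,\gamma'$ are read from (2.2) and (2.3). Put $v=M^{-1}e_i$. The ratio of the new determinant to the old one is $1+\gamma v_i$, which provides the singularity test. The new inverse and direction are

$$M^{-1}-\frac{\gamma}{1+\gamma v_i}\,vv^T,\qquad d-\frac{\gamma'+\gamma d_i}{1+\gamma v_i}\,v .$$

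Store $M^{-1}$ as an explicit matrix together with a list of at most $\lceil n^\theta\rceil$ rank-one corrections. The column $v$ then costs $O(n^{1+\theta})$ operations. When the list is full, add its terms to the explicit matrix by one rectangular product. This costs $O(n^{1+2\theta})$ operations once in $\lceil n^\theta\rceil$ resets. ∎

For $\theta=1$ one may simply apply each correction at once, in $O(n^2)$ operations.

**Theorem 4.4.** Let $H$ be symmetric with $k$ negative eigenvalues, and let $0<\epsilon<1$. In exact real arithmetic with ordinary matrix multiplication, the complete method computes an $\epsilon$-KKT solution of the QPB problem, with its multipliers, in $O(n^3(T_k+\log^3n))$ operations. For $k\ge2$ this is

$$O\Big(n^3\min\Big\{\frac1\epsilon,\ k\,\epsilon^{-\frac{k-1}{k+1}}\log\frac3\epsilon\Big\}+n^3\log^3n\Big).$$

With fast matrix multiplication, such a solution can be computed in $O(n^{2.53}T_k+n^3\log\frac n\epsilon)$ operations, and also in $O(n^{2.53}/\epsilon)$ operations.

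*Proof.* Let $\theta$ be attainable. By Lemmas 4.1 and 4.2, the splitting costs $O(n^{2+\theta}\log^3n+n^3\log\frac n\epsilon)$ operations. By Theorem 3.5 and Lemma 4.3, all calls of Algorithm A together cost $O(n^{2+\theta}T_k)$.

The remaining work is absorbed by this bound. The functions $f_t$ have the same Hessian, so forming $f_t$ and evaluating $a_t$ cost $O(n^2)$ per call of Algorithm B. The integer $m$ is found by bisection in $O(\kappa L)$ operations per stage. The multipliers are the positive and negative parts of $Hx+c$, as in Proposition 1.

Taking $\theta=1$ and using $L=O(T_k)$ gives the first bound. Taking $\theta=0.5295$ gives the bound $O(n^{2.53}T_k+n^3\log\frac n\epsilon)$.

For the last bound, run Algorithm A alone from $x^0$ with $\mu=\delta/n$. Its analysis in Theorem 3.5 uses only the properties (c) and (d) of Proposition 3. By Lemma 4.2 the Jacobi rotations can then be omitted, and the cost is $O(n^{2.5295}(\epsilon^{-1}+\log^3n))=O(n^{2.53}/\epsilon)$. ∎
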